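# THE NUMBER OF SUPPORT POINTS OF D-OPTIMAL DESIGNS FOR $2^k$ FACTORIAL EXPERIMENTS WITH BINARY RESPONSE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how many of the $2^k$ level combinations a locally D-optimal design uses under a main-effects model for a binary response. For almost all parameter values the optimal design is unique and has at most $N=1+k(k+1)/2$ support points. We show that this bound is typically attained up to a logarithmic factor. Under the logit or probit link, with coefficients drawn independently from a fixed interval, the optimal design has at least $k^2/(200\log_2k)$ support points with probability tending to one. After an exponentially small random perturbation of the weights, it has exactly $N$ points with probability tending to one, and under the logit link the expected number is $N-(2+o(1))/(3k)$. Minimally supported designs become optimal only when the coefficients reach order $2^k$, up to a power of $k$. We also determine the optimal information matrix and the success probabilities at the support points, both with exponentially small error.

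*Key words and phrases:* Carathéodory bound, D-optimality, fractional factorial design, generalized linear model, minimally supported design, number partitioning.

## 1. Introduction

The aim of this paper is to find how many level combinations a locally D-optimal design uses in a two-level factorial experiment with a binary response. Each combination is a separate setting of the process, so this number is part of the cost of the experiment. Under a linear main-effects model every orthogonal array of strength two is optimal, and fewer than $2(k+1)$ settings suffice for $k$ factors. For a binary response the answer is quite different.

Much of the theory of locally optimal designs shows that few support points are needed. Examples are Yang and Stufken (2009) and Dette and Melas (2011) for one covariate, and Russell et al. (2009) and Kahle, Oelbermann and Schwabe (2016) for Poisson regression. For a binary response with many covariates, Yang, Zhang and Huang (2011) solved the problem when one covariate is unbounded, and Radloff and Schwabe (2023) treated the ball. Both constructions rely on a covariate that can be adjusted continuously. In the opposite direction, Braess and Dette (2007) showed that Bayesian and maximin designs need many points when the parameter is very uncertain. Gruber (1988) showed that most convex bodies, in the sense of Baire category, touch their minimal ellipsoid in as many points as John's bound allows. Neither result applies to a locally optimal design on a fixed finite set.

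For two-level factors, the case $k=2$ was solved by Yang, Mandal and Majumdar (2012) and Tong, Volkmer and Yang (2014). Yang, Mandal and Majumdar (2016), cited below as YMM, studied general $k$. They characterized the optimal designs, gave a test for the optimality of a minimally supported design, and introduced the lift-one algorithm.

Our motivating example is a simulation in Section 3.3 of YMM. They drew the coefficients independently from a uniform distribution and counted the support points for $k=2,\ldots,7$. The counts were a decreasing fraction of $2^k$, but their order of growth was not discussed. As far as we know, the only available bounds are the trivial lower bound $k+1$ and Carathéodory's theorem, by which some optimal design has at most $1+k(k+1)/2$ points.

We show that the upper bound is typically correct up to a factor of order $\log k$. It is attained exactly when the effects are small enough, and also after an exponentially small perturbation of the weights. The reason is that, with many factors, the linear predictor takes exponentially dense values. The optimal design then reproduces the solution of a continuous problem with extreme accuracy, and a small support cannot do this.

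Section 2 fixes the notation, and Section 3 treats a fixed number of factors. Section 4 describes the optimal design for large $k$, and Section 5 counts its support points. Section 6 returns to the simulation, and Section 7 lists what remains open. All proofs are in the Supplementary Materials.

## 2. Preliminary Setup

Let $n=k+1$ be the number of parameters. The rows of the model matrix form the set $\mathcal X=\{x=(x_0,\ldots,x_k)^\top\in\{\pm1\}^n: x_0=1\}$. The linear predictor is $\eta_x=x^\top\beta$, and the success probability is $\pi(\eta_x)$. Put
$$v=\pi(1-\pi)/(\pi')^2,\qquad v_x=v(\eta_x),\qquad w_x=1/v_x .$$
A design is a probability vector $\mathbf p=(p_x)$ on $\mathcal X$. It is *D-optimal* if it maximizes the determinant of
$$M(\mathbf p)=n\sum_x p_xw_x\,xx^\top .$$
The factor $n$ is a convenient normalization. The matrices $xx^\top$ span the space $\mathcal M$ of symmetric matrices with constant diagonal, whose dimension is
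$$N=1+k(k+1)/2 .$$

All D-optimal designs have the same matrix $M$, and we write $Q=M^{-1}$. By the equivalence theorem (Kiefer and Wolfowitz (1960)), a nonsingular design is D-optimal if and only if
$$x^\top M(\mathbf p)^{-1}x\le v_x\quad\text{for all }x\in\mathcal X,\tag{2.1}$$
and equality then holds on its support. Call a symmetric matrix $P$ *feasible* if $x^\top Px\le v_x$ on $\mathcal X$. If $P$ is feasible and positive definite, then $\operatorname{tr}(PM)\le n$, and the arithmetic-geometric mean inequality gives
$$|P|\le|Q|.\tag{2.2}$$

Except in Theorem 3.1, the link is logit or probit. For these links, respectively,
$$v(\eta)=2+2\cosh\eta,\qquad v(\eta)=\int_0^\infty\!\!\int_0^\infty\cosh\{\eta(a-b)\}\,e^{-(a^2+b^2)/2}\,da\,db .$$
The second formula is the product of the integral forms of Mills' ratio at $\eta$ and $-\eta$. In both cases $v$ is log-convex, $v(\eta)\ge ce^{|\eta|}$ for some $c>0$, and
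$$v(\eta)=V(\eta^2),\qquad V(s)=V_0+V_1s+V_2s^2+\cdots,\qquad\text{all }V_j>0 .$$
The triple $(V_0,V_1,V_2)$ is $(4,1,\frac1{12})$ for logit and $(\frac\pi2,\frac\pi2-1,\frac\pi4-\frac23)$ for probit.

Typical parameter values are described by the following model, which includes the simulation of YMM.

**Model (R):** $\beta=\sigma z$, where $z_0,\ldots,z_k$ are independent and have densities on $[-1,1]$ bounded by a constant $B$. The scale $\sigma>0$ may depend on $k$.

## 3. A Fixed Number of Factors

The question has a definite answer only if the optimal design is unique, so we begin there.

**Theorem 3.1.** *Consider the logit, probit, log-log or complementary log-log link. For Lebesgue almost every $\beta$, the D-optimal design is unique, and the matrices $xx^\top$ of its support points are linearly independent. In particular it has at most $N$ support points.*

From now on $m$ denotes the number of support points of the D-optimal design. The bound $m\le N$ is attained for every $k$.

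**Theorem 3.2.** *Fix $k$, and let $z\in\mathbb R^n$ be such that the products $z_iz_j$, $i<j$, are linearly independent over the rationals. Then for all sufficiently small $\sigma>0$, the D-optimal design at $\beta=\sigma z$ is unique and $m=N$.*

**Remark 3.1.** Almost every $z$ satisfies this hypothesis. Thus the linear-model case $\beta=0$, with its small optimal fractions, is exceptional even among nearby parameter values. Note also that the rank condition for uniqueness in Section 3.1 of YMM cannot hold for the main-effects model when $k\ge4$. Theorem 3.1 shows that uniqueness is nevertheless the rule.

## 4. D-Optimal Designs with Many Factors

We first define an explicit matrix $M_*$. Let
$$\kappa(s)=\frac{nsV'(s)}{V(s)},\qquad \lambda(s)=\left\{\frac{\kappa(s)(1-\kappa(s))}{s}\right\}^{1/2},\qquad g(a)=\frac{2a}{1+\sqrt{1-4a^2}} .$$
The function $g$ is the inverse of $u\mapsto u/(1+u^2)$ on $[-1,1]$. Let $s_*>0$ solve the scalar equation
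$$\sum_{i=0}^k\lambda(s)\beta_i\;g(\lambda(s)\beta_i)=\kappa(s).\tag{4.1}$$
Under (R) the solution exists and is unique, except with exponentially small probability (Lemma S.1). Put $\eta_*=\sqrt{s_*}$, $u_i=g(\lambda(s_*)\beta_i)$, and
$$\Delta=\operatorname{diag}(1+u_i^2),\qquad C_*=\Delta-uu^\top,\qquad \mu_*=n/V(s_*),\qquad M_*=\mu_*C_* .$$

**Theorem 4.1.** *Assume (R) with $\sigma\le2^kk^{-13}$, and let $r_k=\sigma k^{12}2^{-k}$. With probability $1-O(1/k)$ the following hold.*

*(i) Every support point of the D-optimal design satisfies $\big||\eta_x|-\eta_*\big|\le r_k$.*

*(ii) $(1-r_k)M_*\preceq M\preceq(1+r_k)M_*$.*

*(iii) The D-optimal two-level design has D-efficiency at least $1-r_k^2$ relative to every design on the solid cube $[-1,1]^k$.*

**Remark 4.1.** For fixed $\sigma$ we have $\kappa(s_*)=1-O(k^{-2})$. The equation $\kappa(\eta^2)=1$ characterizes the maximizer of $\eta^2/v(\eta)^{k+1}$, which is the level that Yang, Zhang and Huang (2011) obtained with an unbounded covariate. Under the logit link, all support points have success probability $\frac12\pm(1+o(1))/(2\sqrt k)$.

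**Remark 4.2.** For $k=2$, Tong, Volkmer and Yang (2014) determined when the corners of the square support an optimal design for continuous factors. Part (iii) shows that for large $k$ and fixed $\sigma$, the gain from intermediate levels is typically at most $4^{-k}$ times a power of $k$.

## 5. The Number of Support Points

### 5.1 A nearly quadratic lower bound

Our main result is the following. It covers every fixed $\sigma$.

**Theorem 5.1.** *Assume (R) with $\sigma\le2^{k/4}$. With probability $1-O(1/k)$,*
$$\frac{k^2}{200\log_2k}\;\le\; m\;\le\;1+\frac{k(k+1)}2 .$$

The proof has three ingredients. First, the off-diagonal entries of $M$ have a product form, with an error of roughly the *square* of that in Theorem 4.1. Second, while $z$ stays in a cube of side $2^{-n}$, the support is drawn from a list of only polynomially many points. Third, a small support forces many integer relations among the entries of $M$, and these confine $z$ to a negligible part of the cube.

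### 5.2 The threshold for minimally supported designs

A design is *minimally supported* if it has $k+1$ support points. Such designs are typically optimal only for enormous coefficients.

**Theorem 5.2.** *Assume (R).*

*(i) If $\sigma\le2^kk^{-13}$, then $P(m=k+1)=O(1/k)$.*

*(ii) If $\sigma\ge2^kk^{14}$, then $P(m=k+1)=1-O(1/k)$.*

The scale $2^k$ is that of the random number partitioning problem, where $\min_x|x^\top z|$ has order $\sqrt k\,2^{-k}$ (Karmarkar et al. (1986), Borgs, Chayes and Pittel (2001)).

### 5.3 The exact count under a small perturbation

We now perturb the weights, in the spirit of the smoothed analysis of Spielman and Teng (2004). Let $G$ be a symmetric matrix, independent of $z$, whose entries $G_{ij}$, $i\le j$, are independent and uniform on $[-\tau,\tau]$. Replace $w_x$ by
$$1/(v_x+x^\top Gx).\tag{5.1}$$
Each weight changes by a relative amount $O(k^2\tau)$.

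**Theorem 5.3.** *Assume (R) with $\sigma$ fixed. There is $\alpha_0>0$ such that the following holds for $\tau=e^{-\alpha k}$ with fixed $\alpha\in(0,\alpha_0]$ and large $k$. Under the weights (5.1), the D-optimal design is almost surely unique, $m\le N$, and*
$$E(m)=N-\left(\frac{2V_0V_2}{V_1^2}+o(1)\right)\frac1k .$$
*In particular, $m=N$ with probability $1-O(1/k)$.*

The constant $2V_0V_2/V_1^2$ equals $2/3$ for logit and $\pi(3\pi-8)/\{3(\pi-2)^2\}\approx1.14$ for probit.

## 6. Examples

**Example 6.1.** For $k=3$ we have $\sum_xx_1x_2x_3\,xx^\top=0$, while under the logit link
$$\sum_xx_1x_2x_3\,v_x=16\prod_{i=0}^3\sinh\beta_i .$$
So equality in (2.1) cannot hold at all eight points unless some $\beta_i$ is zero. When no coefficient vanishes, the optimal design omits at least one level combination.

**Example 6.2.** The table compares $N$ with the mean support sizes that YMM report for the lift-one algorithm under the logit link.

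| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\beta_i\sim U(-3,3)$ | 3.2 | 5.1 | 8.0 | 12.4 | 18.7 | 28.2 |
| $\beta_i\sim U(-1,1)$ | 4.0 | 7.1 | 11.9 | 19.1 | 30.6 | 47.7 |
| $\beta_i\sim U(-0.5,0.5)$ | 4.0 | 7.6 | 14.1 | 24.7 | 41.2 | 66.8 |
| $N$ | 4 | 7 | 11 | 16 | 22 | 29 |

Ten entries exceed $N$. By Theorem 3.1 they cannot be mean support sizes of exactly optimal designs, and they presumably reflect stopping at a finite tolerance. YMM also observed that narrower ranges give larger supports. This agrees with Theorem 3.2, by which the true mean tends to $N$ as the range shrinks.

## 7. Discussion and Future Research

For typical coefficients of fixed size, the D-optimal design has $k^{2-o(1)}$ support points. We have not removed the factor $\log k$ from Theorem 5.1. We conjecture that the conclusion of Theorem 5.3 holds without the perturbation. The difficulty is that $\beta$ has only $k+1$ degrees of freedom, whereas $M$ has $N$. For $2^{k/4}<\sigma\le2^kk^{-13}$, our only lower bound is $m>k+1$.

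The results of Sections 4 and 5 are asymptotic, and the constants are far from optimal. They concern exact optimality and do not rule out small designs of high efficiency. Extensions to asymmetric links, to models with interactions, and to the EW D-optimal designs of YMM remain to be studied.

---

# Supplementary Materials

We write $\langle A,A'\rangle=\operatorname{tr}(AA')$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

## Proofs for Section 3

**Proof of Theorem 3.1:** For each subset of $\mathcal X$ whose matrices $xx^\top$ are dependent, fix one nontrivial relation $\sum a_xxx^\top=0$. If equality holds in (2.1) throughout that subset, then $\sum a_xv_x=\langle Q,\sum a_xxx^\top\rangle=0$.

Let $z$ be such that the numbers $|x^\top z|$, $x\in\mathcal X$, are distinct, as is true of almost every $z$. For each of the four links, $v$ is real analytic and is not a polynomial. If $\sum a_xv(\sigma x^\top z)$ vanished identically in $\sigma$, then $\sum a_x(x^\top z)^j=0$ for infinitely many $j$. This is impossible, because one term dominates as $j\to\infty$. Hence each of these finitely many functions of $\sigma\in\mathbb R$ has only isolated zeros.

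For every other $\sigma$, the matrices $xx^\top$ with equality in (2.1) are independent, so $M$ determines the design. Integration in polar coordinates completes the proof. $\Box$

**Proof of Theorem 3.2:** The hypothesis makes the numbers $(x^\top z)^2$ distinct. By the preceding proof, for small $\sigma>0$ the design is unique and its matrices $xx^\top$ are independent. It remains to show that they span $\mathcal M$.

Let $A=Q-(V_0/n)I-V_1\beta\beta^\top$. By (2.1), $x^\top Ax\le v_x-V_0-V_1\eta_x^2$, with equality on the support. The right side is nonnegative and is $O(\sigma^4)$. In particular $\langle A,M\rangle\ge0$.

As $\sigma\to0$, compactness and the uniqueness of the optimal matrix at $\beta=0$ give $M\to(n/V_0)I$. Also
$$M=\sum_{x\in\mathcal X}q_xxx^\top,\qquad q_x=2^{-k}\Big(M_{00}+\sum_{i<j}M_{ij}x_ix_j\Big),$$
and every $q_x$ has a positive limit. Since $\sum q_x\,x^\top Ax\ge0$, we obtain $|x^\top Ax|=O(\sigma^4)$ for all $x$. Hence $Q_{ij}=V_1\sigma^2z_iz_j+O(\sigma^4)$ for $i\ne j$. Inverting $Q$ gives
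$$M_{ij}/\sigma^2\to-(n/V_0)^2V_1z_iz_j .$$

Suppose the support fails to span $\mathcal M$ along a sequence $\sigma\to0$. Pass to a subsequence with constant support. Then $a_0M_{00}+\sum_{i<j}a_{ij}M_{ij}=0$ for fixed rational numbers, not all zero. The limit $\sigma\to0$ gives $a_0=0$. Dividing by $\sigma^2$ then gives $\sum a_{ij}z_iz_j=0$, a contradiction. $\Box$

## Proofs for Section 4

From here on $n$ is large. The constants $c,C>0$, and those implied by $O$ and $\asymp$, depend only on $B$ and the link. Since $v$ is even, $x$ and $-x$ have the same $v_x$ and $xx^\top$. We therefore let $x$ range over $\{\pm1\}^n$ and choose the sign of each support point so that $\eta_x\ge0$.

Call $z$ *spread* if $z_1^2+\cdots+z_k^2\ge c_0n$. By the formula for the volume of a ball, we can fix $c_0>0$ so that $z$ is spread with probability at least $1-e^{-n}$. We write $\kappa,\lambda$ for the values at $s_*$, and put
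$$Q_*=M_*^{-1},\qquad y_*=\eta_*/\sigma,\qquad \omega_x=\eta_x^2-s_* .$$
Three lemmas lead to Theorem 4.1.

**Lemma S.1.** *Let $z\in[-1,1]^n$, $\|z\|^2\ge c_0n/2$ and $\sigma>0$. Then (4.1) has a unique solution, and the following hold.*

*(a) $Q_*=\mu_*^{-1}\Delta^{-1}+V'(s_*)\beta\beta^\top$, and $x^\top Q_*x=V(s_*)+V'(s_*)\omega_x$. Also $C_*\beta=\eta_*\{(1-\kappa)/\kappa\}^{1/2}u$ and $\beta^\top C_*\beta=s_*$.*

*(b) $\kappa/(1-\kappa)\asymp n^2\sigma^2$ and $s_*\asymp\lambda^2\sigma^2\asymp n\sigma^2/(1+n^2\sigma^2)$. Also $\mu_*\asymp n$, $u_i^2=O(\kappa/n)$ and $y_*\le\sqrt2\,\|z\|$.*

*(c) $|\partial y_*/\partial z_i|\le1/2$ for all $i$.*

**Proof:** The ratio $\kappa(s)/n$ is the mean of the distribution $\{V_js^j/V(s)\}_j$. So $\kappa$ is increasing, and it reaches $1$ at some $s_1\asymp1/n$. On $[0,s_1]$ we have $\kappa\asymp ns$ and $\kappa'\asymp n$. Hence $\lambda^2=n(1-\kappa)V'/V$ decreases to $0$ there.

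Equation (4.1) is defined on an interval $[s_0,s_1]$, where either $s_0=0$ or $\lambda(s_0)\max|\beta_i|=1/2$. Its left side is decreasing. Since $a^2\le ag(a)\le2a^2$, that side lies between $\lambda^2\|\beta\|^2$ and $2\lambda^2\|\beta\|^2$. It therefore exceeds $\kappa$ at $s_0$ in either case, and it vanishes at $s_1$. So there is a unique root, and at the root
$$\lambda^2\|\beta\|^2\le\kappa\le2\lambda^2\|\beta\|^2,\qquad 0<\kappa<1 .$$
Combining this with $\kappa\asymp ns_*$, $\lambda^2\asymp n(1-\kappa)$, $s_*=\kappa(1-\kappa)/\lambda^2$ and $|u_i|\le2\lambda\sigma$ gives (b).

By definition $u=\lambda\Delta\beta$, and (4.1) reads $u^\top\Delta^{-1}u=\kappa$. Hence $\operatorname{tr}\Delta^{-1}=n-\kappa$ and $C_*\beta=(1-\kappa)u/\lambda$. The Sherman–Morrison formula gives $C_*^{-1}=\Delta^{-1}+\lambda^2\beta\beta^\top/(1-\kappa)$, where $\lambda^2/(1-\kappa)=\mu_*V'(s_*)$. This proves (a).

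Finally, the difference of the two sides of (4.1) has $s$-derivative at least $cn$ in absolute value, and $\beta_i$-derivative $O(\lambda^2\sigma)$. Thus $\partial y_*/\partial z_i=\partial\eta_*/\partial\beta_i=O(\lambda^2\sigma/(n\eta_*))=O(n^{-1/2})$. $\Box$

By (a) and the bound $V''\ge2V_2$, the gap $\Gamma_x=v_x-x^\top Q_*x$ satisfies
$$\Gamma_x\ge V_2\,\omega_x^2,\qquad\text{and}\qquad\Gamma_x=\tfrac12V''(s_*)\omega_x^2+O(|\omega_x|^3)\ \text{ if }|\omega_x|\le1.\tag{S.1}$$
In particular $Q_*$ is feasible.

The next lemma shows that very thin slabs of the cube are well populated. Let $\mathcal F$ be the space of functions $f(x)=\ell^\top x+x^\top Rx$, where $\ell^\top z=0$ and $R$ is symmetric with zero diagonal and $Rz=0$. For a function on $\{\pm1\}^n$, let $\|\cdot\|$ denote its root mean square, so that $\|f\|^2=\|\ell\|^2+2\|R\|^2$. A nonempty subset of $\{\pm1\}^n$ is *rich* if every $f\in\mathcal F$ has maximum at least $c_1\|f\|$ on it. Put
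$$U(y,\delta)=\{x\in\{\pm1\}^n:|z^\top x-y|\le\delta\},\qquad\delta_0=n^{11}2^{-n}.$$

**Lemma S.2.** *There are constants $c_1,c_2>0$ such that the following hold under (R).*

*(a) With probability $1-O(1/n)$, $z$ is spread, the three slabs $U(y_*\pm2\delta_0,\delta_0)$ and $U(2\delta_0,\delta_0)$ are rich, and $U(y_*,2n\delta_0)$ has at most $n^{13}$ points.*

*(b) With probability $1-O(e^{-c_2n})$, $z$ is spread and $U(y,e^{-c_2n})$ is rich for all $|y|\le2\|z\|$.*

**Proof:** We use a Fourier second moment argument of the kind used for number partitioning by Karmarkar et al. (1986). Fix $\delta\in(0,1)$. For $T\subset\{0,\ldots,k\}$ with $|T|\le8$, write $x_T=\prod_{j\in T}x_j$ and
$$F_T(y)=\frac{2^{-n}}{2\delta}\sum_{x\in U(y,\delta)}x_T .$$
Its Fourier transform is
$$\int F_T(y)e^{\mathrm ity}\,dy=\frac{\sin\delta t}{\delta t}\prod_{j\in T}\mathrm i\sin(tz_j)\prod_{j\notin T}\cos(tz_j).$$
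Let $F_T^{\rm lo}$ be the inverse transform of the part $|t|\le1$, and let $F_T^{\rm hi}=F_T-F_T^{\rm lo}$.

*Step 1: high frequencies.* Define $\tilde F_T^{\rm hi}$ in the same way from $z_1,\ldots,z_k$ alone, and put $\Omega=\sum_T(\tilde F_T^{\rm hi})^2$. Splitting on $x_0$ gives $F_T^{\rm hi}(y)=\frac12\{\tilde F^{\rm hi}_{T\setminus\{0\}}(y-z_0)\pm\tilde F^{\rm hi}_{T\setminus\{0\}}(y+z_0)\}$. Hence
$$\sum_TF_T^{\rm hi}(y)^2\le\Omega(y-z_0)+\Omega(y+z_0).\tag{S.2}$$
Let $\varphi_j(t)=E\cos(2tz_j)$. By Plancherel's theorem,
$$E\!\int\Omega\le Cn^8\int_{|t|>1}\Big(\frac{\sin\delta t}{\delta t}\Big)^2\prod_{j=1}^k\frac{1+|\varphi_j(t)|}2\,dt .$$
Since $\int\varphi_j^2\le\pi B$, the set where some $|\varphi_j|$ exceeds $1/n$ has measure $O(n^3)$. Off that set the product is $O(2^{-n})$. On it we use the bound $|\varphi_j(t)|\le1-c$ for $|t|\ge1$, which holds because $\{a\in[-1,1]:|\sin2ta|\le h\}$ has measure $O(h)$ uniformly in $|t|\ge1$. Therefore
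$$E\!\int\Omega\le Cn^82^{-n}/\delta+e^{-cn}.\tag{S.3}$$
Call $y$ *good* if $|y|\le3\|z\|$ and the right side of (S.2) is at most $n^{-2}$.

*Step 2: moments on a good slab.* Let $z$ be spread, and put $\theta=z/\|z\|$, so that $\theta_j=O(n^{-1/2})$. Substitute $t=\xi/\|z\|$ in the integral defining $F_T^{\rm lo}$, and take out the factor $\theta_T=\prod_{j\in T}\theta_j$. What remains of the transform is bounded by $|\xi|^{|T|}e^{-\xi^2/4}$, and it converges to $(\mathrm i\xi)^{|T|}e^{-\xi^2/2}$ uniformly on compact sets. Thus, uniformly in $T$, $y$ and $z$,
$$\|z\|F_T^{\rm lo}(y)=\theta_T\{h_{|T|}(y/\|z\|)+o(1)\}.$$
Here $h_0$ is the standard normal density and $h_j=(-1)^jh_0^{(j)}$.

Now let $y$ be good. Then $\|z\|^2\sum_TF_T^{\rm hi}(y)^2\le1/n$, and $\sum_{|T|=j}\theta_T^2\le1$. So $U=U(y,\delta)$ is nonempty, and the average $E_U$ over it satisfies
$$E_U\,x_T=F_T(y)/F_\emptyset(y)=\gamma_{|T|}\theta_T+{\rm err}_T,$$
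with $\gamma_0=1$, $\gamma_j=O(1)$ and $\sum_T{\rm err}_T^2=o(1)$. For a polynomial $\phi=\sum\hat\phi(T)x_T$ of degree at most 8, the Cauchy–Schwarz inequality now gives
$$E_U\phi=\sum_{j=0}^8\gamma_j[\phi]_j+o(\|\phi\|),\qquad[\phi]_j=\sum_{|T|=j}\hat\phi(T)\theta_T,\qquad|[\phi]_j|\le\|\phi\|.\tag{S.4}$$

*Step 3: good slabs are rich.* The number $[\phi]_j$ is the coefficient of $a^j$ in the expectation of $\phi$ when the $x_i$ are independent signs with means $a\theta_i$. Take $f\in\mathcal F$ with $\|f\|=1$. Since $f(x)=f(x-a\theta)$, this expectation is $0$ for $\phi=f$. For $\phi=f^2$ it is
$$\sum_i\ell_i^2(1-a^2\theta_i^2)+2\sum_{i\ne j}R_{ij}^2(1-a^2\theta_i^2)(1-a^2\theta_j^2).$$
So (S.4) gives $E_Uf=o(1)$ and $E_Uf^2=1+o(1)$.

Bonami's inequality states that $\|\phi^2\|\le3^d\|\phi\|^2$ for $\phi$ of degree at most $d$ (O'Donnell (2014), Chapter 9). Applying it twice gives $\|f^4\|\le C$, so $E_Uf^4\le C$. By Hölder's inequality, $E_U|f|\ge(E_Uf^2)^{3/2}(E_Uf^4)^{-1/2}\ge c$. Hence $\max_Uf\ge(E_U|f|+E_Uf)/2\ge c_1$.

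*Step 4: conclusion.* For (a), take $\delta=\delta_0$, so that $E\int\Omega=O(n^{-3})$. Condition on $z_1,\ldots,z_k$, with $z$ spread. By Lemma S.1(c), the variables $y_*\pm z_0$ have densities at most $2B$, as do $\pm z_0$. By Markov's inequality, each of the three levels is good with probability $1-O(1/n)$. The same density bound shows that the expected size of $U(y_*,2n\delta_0)$ is at most $2^n\cdot2B\cdot4n\delta_0=8Bn^{12}$. Markov's inequality again completes (a).

For (b), take $\delta=2^{-n/2}$. The levels in $[-3\|z\|,3\|z\|]$ that are not good have measure at most $2n^2\int\Omega$. By (S.3), for small $c_2$ this is at most $e^{-2c_2n}$ with probability $1-O(e^{-c_2n})$. Every slab in (b) then contains $U(y',\delta)$ for some good $y'$. $\Box$

We next introduce coordinates near $Q_*$. Among symmetric matrices, the orthogonal complement of all matrices $D+\beta h^\top+h\beta^\top$, with $D$ diagonal, consists of the matrices $R$ in the definition of $\mathcal F$. So every symmetric $H$ can be written as
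$$H=D+b\beta\beta^\top+K,\qquad K=\frac{\beta\ell^\top+\ell\beta^\top}{2\eta_*}+R,$$
with $D$ diagonal and $f(x)=\ell^\top x+x^\top Rx$ in $\mathcal F$. With $a=\operatorname{tr}D+bs_*$,
$$x^\top Hx=a+b\,\omega_x+x^\top Kx,\qquad x^\top Kx=f(x)+(\eta_x/\eta_*-1)\,\ell^\top x.\tag{S.5}$$
Lemma S.1(a) gives $\langle K,C_*\rangle=\{(1-\kappa)/\kappa\}^{1/2}\ell^\top u-u^\top Ru$. In this expression $u$ may be replaced by $u-\lambda\beta$. The entries of that vector are at most $|u_i|^3$ in absolute value, so its norm is $O(\kappa^{3/2}/n)$. Thus
$$\langle H,C_*\rangle=a+\langle K,C_*\rangle,\qquad\langle K,C_*\rangle=O(\|f\|/n).\tag{S.6}$$

**Lemma S.3.** *Let $z$ be spread, $0<\epsilon\le\eta_*/n$ and $\rho=\eta_*\epsilon$. Suppose that both sets $\{x:\epsilon\le\pm(\eta_x-\eta_*)\le3\epsilon\}$ are rich. If $Q_*+H$ is feasible and $\langle H,C_*\rangle\ge-\rho^2$, then*
$$b=O(\rho),\qquad|a|+\|f\|+|\langle H,C_*\rangle|=O(\rho^2).$$
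*Moreover, $\omega_x=O(\sqrt n\,\rho)$ whenever $x^\top(Q_*+H)x=v_x$.*

**Proof:** Take the set whose sign is that of $b$ (either set if $b=0$), and let $x$ maximize $f$ on it. Then $b\omega_x\ge|b|\rho$ and $|\omega_x|\le9\rho$. Feasibility, (S.1) and (S.5) give
$$a+|b|\rho+(c_1-3n^{-1/2})\|f\|\le x^\top Hx\le\Gamma_x\le C\rho^2 .$$
By (S.6), $a\ge-\rho^2-O(\|f\|/n)$. These two inequalities give the first claim.

Now suppose $x^\top Hx=\Gamma_x$, with $\eta_x\ge0$. We have $|f(x)|\le2n\|f\|$, $|\eta_x/\eta_*-1|\le|\omega_x|/s_*$ and $\sqrt n\,\rho\le s_*$. So (S.1) and (S.5) give $V_2\omega_x^2\le C\rho|\omega_x|+Cn\rho^2$, which proves the second claim. $\Box$

**Proof of Theorem 4.1:** Work on the event of Lemma S.2(a), and put $\epsilon=\sigma\delta_0$. Then $\epsilon\le n^{-2}$ and $n\epsilon\le r_k$. By Lemma S.1(b), $\epsilon\le\eta_*/n$.

Let $H=Q-Q_*$, and let $\zeta_j$ be the eigenvalues of $M_*^{1/2}QM_*^{1/2}$. Then
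$$\langle H,M_*\rangle=\sum_j\log\zeta_j+\sum_j(\zeta_j-1-\log\zeta_j).$$
Both sums are nonnegative, the first by (2.2). So Lemma S.3 applies, and both sums are $O(n\rho^2)=O(\epsilon^2)$. The second sum gives
$$\|M_*^{1/2}HM_*^{1/2}\|=O(\epsilon),\tag{S.7}$$
which proves (ii). On the support,
$$|\eta_x-\eta_*|\le|\omega_x|/\eta_*=O(\sqrt n\,\epsilon),\tag{S.8}$$
which proves (i).

On the solid cube $x_i^2\le1$, so Lemma S.1(a) shows that $x^\top Q_*x\le v(x^\top\beta)$ there also. As in (2.2), every design on the solid cube has determinant at most $|M_*|$. Since $|M|/|M_*|=\exp(-\sum\log\zeta_j)=1-O(\epsilon^2)$, (iii) follows. $\Box$

## Proofs for Section 5

Theorem 5.1 needs a sharper description of $M$ than (S.7). For $t\in[0,1/4]$ and $a\in[-1,1]$, put $g_t(a)=g(ta)/t$, with $g_0(a)=a$. This function is smooth in $(t,a)$, and $\partial g_t/\partial a\ge1$.

**Lemma S.4.** *Let $\sigma\le2^kk^{-13}$ and $\epsilon=\sigma\delta_0$. On the event of Lemma S.2(a), there are $t\in(0,1/4]$ and $\gamma\in\mathbb R$ such that*
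$$\gamma M_{ij}=g_t(z_i)g_t(z_j)+O(n\epsilon^2)\quad\text{for all }i\ne j .$$

**Proof:** Keep the notation of the preceding proof, and write $\|A\|_*=\|M_*^{1/2}AM_*^{1/2}\|$. Since $C_*\preceq2I$ and $\beta^\top C_*\beta=s_*$, Lemma S.3 gives $\|K\|_*=O(n\rho^2)$ and $\|b\beta\beta^\top\|_*=O(\rho)$. With (S.7), this gives $\|D\|_*=O(\epsilon)$. For any $D=\operatorname{diag}(d_i)$,
$$\|D\|_*^2=\mu_*^2\Big\{\sum_id_i^2(1-u_i^4)+\Big(\sum_id_iu_i^2\Big)^2\Big\}\ge\tfrac12\mu_*^2\sum_id_i^2 .\tag{S.9}$$
So $\mu_*d_i=O(\epsilon)$.

Let $\mu=\mu_*(1+O(\epsilon))$ be the common diagonal entry of $M$. By Lemma S.1(a),
$$\mu(Q-K)=\tilde\Delta^{-1}+\tilde b\beta\beta^\top,$$
where $\tilde\Delta$ is diagonal with entries $1+o(1)$, and $\tilde b\asymp n$. The inverse of this matrix is $\tilde\Delta-\tilde u\tilde u^\top$, where
$$\tilde u=t\tilde\Delta z,\qquad t^2=\frac{\tilde b\sigma^2}{1+\tilde b\,\beta^\top\tilde\Delta\beta}\asymp s_* .$$
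After multiplication by $M_*^{1/2}$ on both sides, $Q$ and $Q-K$ are both $I+o(1)$, and they differ by $O(n\rho^2)$. The same then holds for their inverses. Hence, entrywise,
$$M/\mu=\tilde\Delta-\tilde u\tilde u^\top+O(n\rho^2).$$

The diagonal entries give $\tilde\Delta_{ii}=1+\tilde u_i^2+O(n\rho^2)$. Therefore $tz_i=\tilde u_i/(1+\tilde u_i^2)+O(n\rho^2)$. Since $\tilde u_i=O(n^{-1/2})$, it follows that $\tilde u_i=g(tz_i)+O(n\rho^2)$. The off-diagonal entries now give $M_{ij}/\mu=-g(tz_i)g(tz_j)+O(n\rho^2)$. Divide by $-t^2$, and use $\rho^2/t^2\asymp\epsilon^2$. $\Box$

**Proof of Theorem 5.1:** The upper bound is Theorem 3.1. For the lower bound, let $m_0=\lfloor k^2/(200\log_2k)\rfloor$, so that $n^{m_0}\le2^{n^2/200}$.

Since $\sigma\le2^{k/4}$, the error in Lemma S.4 is $O(n^{23}2^{-3n/2})$. Round $t$ to the grid $\mathcal T=4^{-n}\mathbb Z\cap[0,1/4]$. Then, on the event of Lemma S.2(a), there are $t\in\mathcal T$ and $\gamma$ with
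$$|\gamma M_{ij}-g_t(z_i)g_t(z_j)|\le2^{-1.4n}\quad\text{for all }i\ne j.\tag{S.10}$$

*Step 1: short signed sums are not too small.* Fix disjoint index sets $J_1,J_2$ of size $h=\lfloor n/20\rfloor$. Say that $J$ is *separating at $t$* if
$$\Big|\sum_{j\in J}a_jg_t(z_j)\Big|\ge2^{-n/5}\quad\text{for all nonzero }a\in\{0,\pm1\}^J .$$
Suppose that at some $t\in[0,1/4]$ neither set is separating. Then, at the nearest point of a grid of mesh $n^{-2}2^{-n/5}$, each set has such a sum of absolute value below $2\cdot2^{-n/5}$. At a fixed grid point the $g_t(z_j)$ are independent, with densities at most $B$. So this event has probability at most
$$Cn^22^{n/5}\big(3^h2^{-n/5}\big)^2\le Cn^2(9/16)^{n/20}.$$
We discard it.

Let $\mathcal B$ be the set of remaining $z$ that lie in the event of Lemma S.2(a) and have an optimal design with at most $m_0$ support points. It suffices to show that $P(\mathcal B)=O(1/n)$.

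*Step 2: few supports occur in a small cell.* Divide $[-1,1]^n$ into cubical cells of side $2^{-n}$. Fix a cell containing a point $z^\circ\in\mathcal B$. Within the cell, $z^\top x$ varies by at most $n2^{-n}$, and so does $y_*$, by Lemma S.1(c). By (S.8), for every $z\in\mathcal B$ in the cell, the support lies in the slab $U(y_*,2n\delta_0)$ computed at $z^\circ$. That slab has at most $n^{13}$ points. So at most $n^{13m_0}\le2^{13n^2/200}$ supports $S$ with at most $m_0$ points occur in the cell.

*Step 3: a small support satisfies many integer relations.* Fix such an $S$, a value $t\in\mathcal T$, and $J\in\{J_1,J_2\}$. We use the pigeonhole argument of Siegel's lemma. Let $I$ be an index set disjoint from $J$, with $|I|\ge n/3$. There are at least $2^{n^2/63}$ matrices $A\in\{0,1\}^{I\times J}$. The vector $(\sum A_{ij}x_ix_j)_{x\in S}$ takes at most $n^{2m_0}\le2^{n^2/100}$ values. Subtracting two matrices with the same value gives a nonzero $A\in\{0,\pm1\}^{I\times J}$ with
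$$\sum_{i\in I,\,j\in J}A_{ij}x_ix_j=0\quad\text{for all }x\in S .$$

Start with $I$ equal to the complement of $J$. Choose such an $A$, choose one of its nonzero rows, delete that index from $I$, and repeat. After $r=\lceil n/2\rceil$ steps we have matrices $A^{(1)},\ldots,A^{(r)}$ and distinct indices $i_1,\ldots,i_r$. Row $i_l$ of $A^{(l)}$ is nonzero, and $A^{(l)}$ does not involve $i_1,\ldots,i_{l-1}$. These objects depend only on $S$ and $J$.

*Step 4: the volume bound.* Consider the $z$ in the cell for which the support is $S$, (S.10) holds with this $t$, and $J$ is separating at $t$. Since $M$ is a linear combination of the matrices $xx^\top$ with $x\in S$, we have $\sum A^{(l)}_{ij}M_{ij}=0$. Hence
$$\Big|\sum_{i,j}A^{(l)}_{ij}g_t(z_i)g_t(z_j)\Big|\le n^22^{-1.4n},\qquad l=1,\ldots,r .$$
In the $l$th inequality, the coefficient of $g_t(z_{i_l})$ has absolute value at least $2^{-n/5}$. Given the other coordinates, this confines $z_{i_l}$ to an interval of length at most $2n^22^{-1.2n}\le2^{-n}\cdot2^{-n/6}$. The later inequalities do not involve $z_{i_l}$. Integrating over $z_{i_1},\ldots,z_{i_r}$ in this order shows that these $z$ occupy at most a fraction $2^{-n^2/12}$ of the cell.

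Now sum over $S$, $t$ and $J$, and then over the cells. The density of $z$ is at most $B^n$, so
$$P(\mathcal B)\le(2B)^n\cdot2\cdot4^n\cdot2^{13n^2/200-n^2/12}\le2^{-cn^2}.\qquad\Box$$

**Proof of Theorem 5.2:** (i) By Theorem 5.1 we may assume $\sigma\ge1$. Work on the event of Lemma S.2(a), and suppose $m=n$. Then $p_x=1/n$ on the support $S$, so $M=\sum_{x\in S}w_xxx^\top$. Lemma S.3 gives $V(s_*)w_x=1+O(\epsilon)$ on $S$, where $\epsilon\le n^{-2}$. So $V(s_*)M_{ij}$ is within $O(1/n)$ of an integer.

On the other hand, (S.7) gives, for $i\ne j$,
$$V(s_*)M_{ij}=-nu_iu_j+O(1/n)=-n\lambda^2\sigma^2z_iz_j+O(1/n),$$
and $n\lambda^2\sigma^2\asymp1$. Choose $j$ with $z_j^2\ge c_0$. Then all the other $z_i$ lie in $O(1)$ intervals of length $O(1/n)$. Hence one of the $2n$ intervals $[l/n,(l+1)/n]$ contains at least $cn$ of them. This has probability at most $2n\,2^n(B/n)^{cn}$.

(ii) On the event of Lemma S.2(a), the slab $U(2\delta_0,\delta_0)$ spans $\mathbb R^n$. Indeed, a vector orthogonal to it can be written, up to sign, as $bz+\ell$ with $b\ge0$ and $\ell^\top z=0$. Evaluating at the maximizer of $\ell^\top x$ gives $b\delta_0+c_1\|\ell\|\le0$, so the vector is zero.

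For distinct $x,x'\in\mathcal X$, the pair $(z^\top x,z^\top x')$ has density at most $B^2$. Take a union bound over pairs. With probability $1-O(1/n)$, every $x\in\mathcal X$ with $|z^\top x|\le3\delta_0$ satisfies
$$\big||\eta_{x'}|-|\eta_x|\big|\ge\sigma n^{-12}2^{-n}\ge n^2/3\quad\text{for all other }x'\in\mathcal X .$$

List $\mathcal X$ by increasing $|\eta_x|$, and keep each point that is linearly independent of those already kept. This gives a basis $x^{(1)},\ldots,x^{(n)}$ with $|z^\top x^{(j)}|\le3\delta_0$. Any other point is $x=\sum a_jx^{(j)}$, where only basis points earlier than $x$ occur. Cramer's rule and Hadamard's inequality give $a_j^2\le n^n$. For each basis point that occurs, log-convexity gives $v_x/v_{x^{(j)}}\ge v(n^2/3)/v(0)\ge n^{n+1}$.

For the uniform design $\mathbf p$ on the basis, it follows that $x^\top M(\mathbf p)^{-1}x=\sum a_j^2v_{x^{(j)}}\le v_x$. So this design is optimal by (2.1). By Theorem 3.1 it is almost surely the only optimal design. $\Box$

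**Proof of Theorem 5.3:** A relation $\sum a_xxx^\top=0$ annihilates $x^\top Gx$. So the proof of Theorem 3.1 applies with the same exceptional set of $\beta$. This gives uniqueness, independence and $m\le N$.

Take $\alpha_0=c_2/2$, and fix a nonexceptional $z$ in the event of Lemma S.2(b). The other $z$ contribute $O(Ne^{-c_2n})$ to $E(N-m)$. Let $\tilde O$ denote bounds up to a power of $n$, uniform in $z$ and $G$, with constants that may depend on $\sigma$.

Let $M$ and $Q$ now refer to the weights (5.1), and put $H=Q-G-Q_*$. Then $Q_*+H$ is feasible for the original problem, with equality on the support. We obtain $N-m$ from a divergence, as in the degrees of freedom formula of Meyer and Woodroofe (2000).

*Step 1: size of $H$.* The matrix $Q_*+G$ is positive definite and feasible for (5.1). So (2.2) gives $\log|Q|\ge\log|Q_*|+\langle G,M_*\rangle-\tilde O(\tau^2)$. With $\zeta_j$ as before,
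$$0\le\sum_j(\zeta_j-1-\log\zeta_j)\le\langle H,M_*\rangle+\tilde O(\tau^2).$$
Thus Lemma S.3 applies with $\epsilon=n^C\tau$. It follows that $a$ and $\|f\|$ are $\tilde O(\tau^2)$. The quantities $b$, $M-M_*$, and $\omega_x$ on the support are $\tilde O(\tau)$.

*Step 2: an equation for $b$.* Write $V''=V''(s_*)$, $\bar\omega=b/V''$ and $\bar a=a+b^2/(2V'')$. If $\eta_x>0$ and $\omega_x=\tilde O(\tau)$, then (S.1) and (S.5) give $x^\top Kx=f(x)+\tilde O(\tau^3)$ and
$$0\le\Gamma_x-x^\top Hx=\tfrac12V''(\omega_x-\bar\omega)^2-\bar a-x^\top Kx+\tilde O(\tau^3).\tag{S.11}$$
By Lemma S.2(b), the points with $|\eta_x-\sqrt{s_*+\bar\omega}\,|\le\sigma\tau^2$ form a rich set. Applying (S.11) at the maximizer of $f$ on this set gives $\bar a+c_1\|f\|\le\tilde O(\tau^3)$.

On the support, (S.11) holds with equality. Average it with the probabilities $q_x=np_xw_x/\mu$, where $\mu=M_{00}$, so that $\sum q_xxx^\top=M/\mu$. By (S.6),
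$$\tfrac12V''\sum_xq_x(\omega_x-\bar\omega)^2=\bar a+O(\|f\|/n)+\tilde O(\tau^3)\le\tilde O(\tau^3).$$
Let $Z=\beta\beta^\top-(s_*/n)I$. Then $\sum q_x\omega_x=\langle Z,M\rangle/\mu$, and therefore
$$b=(V''/\mu_*)\langle Z,M\rangle+\tilde O(\tau^{3/2}).$$

Let $\Pi_0$ be the projection onto $\mathcal M$ that replaces the diagonal entries by their mean. Since $\Pi_0H=(a/n)I+b\,\Pi_0Z+\Pi_0K$, we conclude that
$$Y(G):=\Pi_0H-(V''/\mu_*)\langle Z,M\rangle\,\Pi_0Z=\tilde O(\tau^{3/2}).\tag{S.12}$$

*Step 3: the divergence of $Y$.* Consider two values $G_1,G_2$. Equality on the supports gives $\langle M_1,H_1-H_2\rangle\ge0$ and $\langle M_2,H_2-H_1\rangle\ge0$. Hence
$$\langle M_2-M_1,Q_1-Q_2\rangle\le\langle M_2-M_1,G_1-G_2\rangle .$$
Here $M_2-M_1=M_2(Q_1-Q_2)M_1$, and both $M_i$ are close to $M_*$. It follows that $Q$, and hence $Y$, is Lipschitz in $G$.

Fix a support $S$, and let $L$ be the span of its matrices $xx^\top$. On the set of $G$ with this support, the values $x^\top Hx$ for $x\in S$ are constant, and $M\in L$. So almost everywhere on that set, the differentials satisfy
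$$dH\in L^\perp,\qquad dM=-M(dG+dH)M\in L .$$
These conditions say that $dH=-\Pi\,dG$, where $\Pi$ is the projection onto $L^\perp$ that is orthogonal for the inner product $\langle A,A'\rangle_M=\operatorname{tr}(MAMA')$.

The kernel of $\Pi_0$ consists of the diagonal matrices with zero trace, and it lies in $L^\perp$. Therefore
$$\operatorname{tr}(\Pi_0\Pi)=\dim L^\perp-(n-1)=N-m,\qquad(I-\Pi)\Pi_0Z=(I-\Pi)Z .$$
It follows that, almost everywhere,
$$\operatorname{div}Y=-(N-m)+(V''/\mu_*)\|(I-\Pi)Z\|_M^2 .$$
The matrix $G$ is uniform on a cube of side $2\tau$. Integrating each partial derivative along its own coordinate and using (S.12) gives $E_G\operatorname{div}Y=\tilde O(\tau^{1/2})$. Thus
$$E_G(N-m)=(V''/\mu_*)\,E_G\|(I-\Pi)Z\|_M^2+\tilde O(\tau^{1/2}).\tag{S.13}$$

*Step 4: the constant.* We have $V''/\mu_*\sim2V_0V_2/n$, and $\|\cdot\|_M=(1+o(1))\|\cdot\|_*$. Since $\sigma$ is fixed, $\kappa\to1$. Hence
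$$\|\beta\beta^\top\|_*=\mu_*s_*=\kappa/V'(s_*)\to1/V_1,\qquad\|(s_*/n)I\|_*=O(n^{-1/2}).$$
So $\|Z\|_M\to1/V_1$, and (S.13) already shows that $P_G(m<N)=O(1/n)$.

When $m=N$, the space $L^\perp$ consists of diagonal matrices. Lemma S.1 gives $(M_*\beta)_i=O(1)$. So for diagonal $D$, by (S.9),
$$\langle\beta\beta^\top,D\rangle_{M_*}=\sum_id_i(M_*\beta)_i^2=O(n^{-1/2})\|D\|_* .$$
Hence $\|\Pi Z\|_M=o(1)$ when $m=N$. The expectation on the right of (S.13) therefore tends to $1/V_1^2$, which proves the theorem. $\Box$
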